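\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rms}[1]{\left\|#1\right\|_{\rm rms}}

\title{A Statistically Optimal Multi-Batch L-BFGS Method\\ for Dependent Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the multi-batch L-BFGS method of Berahas and Tak\'a\v{c}, which forms curvature pairs on the overlap of consecutive batches. For strongly convex functions, their main theorem gives linear convergence to a neighborhood of the solution. At a given rate, the size of this neighborhood is proportional to $\chi^2\kappa$, where $\kappa$ is the condition number of the objective and $\chi$ is the ratio of the spectral bounds on the L-BFGS matrices. We replace $\chi^2\kappa$ by an absolute constant, which is statistically optimal. To do so, we reuse the gradient difference on the overlap to update a running gradient estimate, and delay each step by one iteration. An iteration requires no additional gradients, and the samples need not be independent. We also analyze the unmodified method with overlapping batches. Its neighborhood contains terms that do not vanish with the step length, and we prove upper and lower bounds that match in the step length, the batch size, the overlap and the fault rate.
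\end{abstract}

\section{Introduction}

Training problems in machine learning are often so large that a full gradient is too expensive or, on a cluster with unreliable nodes, unavailable. The multi-batch L-BFGS method \cite{BNT16,BT} was designed for these two situations. It changes the batch at every iteration, and keeps the L-BFGS update \cite{LN89} stable by differencing gradients only on the data that two consecutive batches share.

Suppose that the Hessian of the objective $F$ lies between $\lambda I$ and $\Lambda I$, that the L-BFGS matrices $H_k$ lie between $\mu_1I$ and $\mu_2I$, and that the batch gradients have second moment at most $\gamma^2+\eta\|\nabla F\|^2$. For independent batches, the main theorem of Berahas and Tak\'a\v{c} \cite[Theorem~3.3]{BT} states that\footnote{The step length restriction is printed in \cite{BT} with $\lambda$ in place of $\Lambda$. We quote the one used in the proof.}
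\begin{equation}\label{eq:old}
\E[F(w_k)-F^\star]\le(1-\alpha\mu_1\lambda)^k[F(w_0)-F^\star]+\frac{\alpha\mu_2^2\gamma^2\Lambda}{2\mu_1\lambda}
\qquad\text{for }0<\alpha\le\frac{\mu_1}{\mu_2^2\eta\Lambda}.
\end{equation}
Let $\kappa=\Lambda/\lambda$ and $\chi=\mu_2/\mu_1$. In terms of the rate $\beta=\alpha\mu_1\lambda$, the neighborhood in \eqref{eq:old} is $\frac12\chi^2\kappa\cdot\beta\gamma^2/\lambda$, and accuracy $\epsilon$ is reached in
\begin{equation}\label{eq:oldcomp}
\mathcal O\Big(\chi^2\kappa\Big(\eta+\frac{\gamma^2}{\lambda\epsilon}\Big)\log\frac1\epsilon\Big)
\end{equation}
iterations. This result has two limitations. First, the factor $\chi^2\kappa$ is at least $\kappa^3$. Second, the proof needs $H_k$ to be independent of the current batch, and the overlap ties the two together.

The goal of this paper is to remove both limitations. We propose a variant that evaluates the same gradients per iteration and converges at rate $\beta$ to a neighborhood of size $40\beta\gamma^2/\lambda$, under random faults as well as forced overlaps (Theorem~\ref{thm:main}). With a diminishing averaging weight, and an overlap at least as large as the condition number of the component functions, its complexity is
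\begin{equation}\label{eq:newcomp}
\mathcal O\Big((\chi+\eta)\kappa\log\frac1\epsilon+\frac{\gamma^2}{\lambda\epsilon}\Big).
\end{equation}
The second term is the statistical lower bound. It is the same for smaller overlaps, and the first term never exceeds the order of \eqref{eq:oldcomp}. Samples that are dependent over $\ell$ iterations, such as reshuffled ones, cost a further factor $\ell$. In the fault-tolerant setting, one stored gradient per node removes the neighborhood altogether (Corollary~\ref{cor:exact}).

Some modification of the method is necessary. For fixed memory and conditioning, we show that the worst-case neighborhood of the original method is of exact order
\[
\Big(\alpha+\frac pB\Big)\gamma^2\qquad\text{and}\qquad\Big(\alpha+o^2+\frac1b\Big)\gamma^2
\]
for small steps and large batches (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The first expression applies when a random fraction $p$ of $B$ nodes fails. The second applies when batches of size $b$, drawn with replacement, share a fraction $o$ of their points. In particular, \eqref{eq:old} fails in both settings if the newest curvature pair is used at once, as in \cite[Algorithm~1]{BT}.

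Many stochastic L-BFGS methods have been analyzed. To our knowledge, the published bounds for a fixed batch size and no full gradients all have a noise term that grows with $\chi$; see, e.g., \cite{BHNS16,MR15,LRTH18}. The closest successor of \eqref{eq:old}, by Liu et al.\ \cite[Theorem~1]{LRTH18}, relaxes the variance assumption but keeps both the factor $\chi^2\kappa$ and the independence of the batches. Linear convergence to the solution is known with periodic full gradients \cite{MNJ16,GGR16,ZHT18} or growing batches \cite{BMNST18}, and stragglers can be handled by storing redundant data \cite{KSDY17}. We use none of these resources.

Our gradient estimate is the SARAH recursion \cite{NLST17} with forgetting, due to Cutkosky and Orabona \cite{CO19} and Tran-Dinh et al.\ \cite{TPPN19}. For $H_k=I$ and independent samples, it is known to attain the optimal noise term on strongly convex problems \cite{LMWJ20,JWY26}, and we borrow the warm-up phase of \cite{LMWJ20}. Recursive estimates have been combined with L-BFGS for nonconvex problems \cite{ZHDH22}, and gradient averaging has been used to make sketched Newton methods asymptotically efficient \cite{WYN26}. The bias caused by correlation between a preconditioner and a gradient, and the use of a time shift against it, are familiar from adaptive gradient methods \cite{AdaShift,Nayak26}. What is new here is the optimal noise term for arbitrary bounded, sample-dependent matrices $H_k$, obtained from the overlap alone, together with the sharp analysis of the original method.

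Section~\ref{sec:method} specifies the two methods and the sampling strategies. Section~\ref{sec:conv} contains the convergence analysis and the lower bounds. Section~\ref{sec:final} discusses what remains open.

\section{A Recursive Multi-Batch Quasi-Newton Method}\label{sec:method}

We consider the problem
\[
\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^nf_i(w).
\]
For a list $S$ of indices, possibly with repetitions, $F^S$ denotes the average of the $f_i$ over $S$. Iteration $k$ uses a batch $S_k$ and an overlap $O_{k-1}$ to compute
\begin{equation}\label{eq:gsy}
g_k=\nabla F^{S_k}(w_k),\qquad s_k=w_k-w_{k-1},\qquad y_k=\nabla F^{O_{k-1}}(w_k)-\nabla F^{O_{k-1}}(w_{k-1}).
\end{equation}
It is convenient to index the samples by all integers and to set $w_k=w_0$ for $k<0$.

\subsection{Specification of the Method}

Pairs with $s_k=0$ are discarded. The matrix $H_k$ is built from the $m$ most recent pairs $(s_j,y_j)$ with $j\le k$, or from all of them if there are fewer. One starts from $\tau I$, where $\tau=s^Ty/y^Ty$ for the newest pair, and applies the updates
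\begin{equation}\label{eq:bfgs}
H\leftarrow V^THV+\rho ss^T,\qquad\rho=\frac1{s^Ty},\qquad V=I-\rho ys^T,
\end{equation}
from the oldest pair to the newest. While no pair is stored, $H_k=\tau_0I$. The \emph{original method} is
\begin{equation}\label{eq:orig}
w_{k+1}=w_k-\alpha_kH_kg_k.
\end{equation}
Here we follow the pseudo-code and the text of \cite{BT}, in which a pair is used as soon as it is formed. The indices in the displayed update formulas of \cite{BT} can also be read as withholding the newest pair for one iteration. Under that reading, the proof of \eqref{eq:old} is valid for independent batches.

Our variant is Algorithm~\ref{alg:new}. It uses $y_k$ a second time, to carry a gradient estimate $v_{k-1}$ from $w_{k-1}$ to $w_k$. It also applies each step with a delay of $\ell$ iterations, usually $\ell=1$, so that $s_k$ is independent of the overlap on which $y_k$ is evaluated. The only gradients required in the loop are those in \eqref{eq:gsy}, and the additional storage is $\ell+1$ vectors.

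\begin{algorithm}[ht]
\caption{Recursive Multi-Batch L-BFGS}\label{alg:new}
{\bf Input:} $w_0$, $m$ (memory), $\alpha$ (step length), $\{\beta_k\}$ (weights), $\ell$ (delay), $T$ (warm-up length).
\begin{algorithmic}[1]
\State Set $w_1=\dots=w_\ell=w_0$ and $v_{-1}=\frac1T\sum_{j=-T}^{-1}\nabla F^{S_j}(w_0)$
\For{$k=0,1,2,\dots$}
\State Compute $g_k$, $s_k$, $y_k$ by \eqref{eq:gsy} and update the stored pairs
\State Set $v_k=\beta_kg_k+(1-\beta_k)(v_{k-1}+y_k)$ \label{line:v}
\State Set $w_{k+\ell+1}=w_{k+\ell}-\alpha H_kv_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Sample Generation}\label{sec:sampling}

We use the following models of the sampling strategies in \cite[Section~2.2]{BT}.

\paragraph{Fault-Tolerant Sampling (F)}
The data are split equally among $B$ nodes. At each iteration, independently of the others, a uniformly random set of $pB$ nodes fails, where $pB$ is an integer between $1$ and $B/3$. The set of responding nodes is $\cJ_k$, the batch $S_k$ consists of their data, and $O_k=S_k\cap S_{k+1}$.

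\paragraph{Multi-Batch Sampling (I), (R), (S)}
Let $1\le q\le b/2$ and $o=q/b$. To force an overlap, one draws a block $R_k$ of $b-q$ indices, lets $O_k$ be its last $q$ entries, and sets $S_k=(O_{k-1},R_k)$. In strategy (I), all entries of all blocks are independent and uniform. In strategy (R), $n=K(b-q)\ge2b$, and each epoch cuts a new uniformly random permutation of the data into $K$ blocks. In strategy (S), no overlap is forced: the batches are independent and $O_k$ is a uniform subsample of $S_k$, so that $y_{k+1}$ costs additional gradients.

\section{Convergence Analysis}\label{sec:conv}

We first analyze Algorithm~\ref{alg:new}, and then the original method. Let $\cF_k$ be the $\sigma$-field generated by $(O_{j-1},S_j)$, $j\le k$, and let $\xi^S(w)=\nabla F^S(w)-\nabla F(w)$.

\paragraph{Assumptions A}
{\itshape
\begin{enumerate}
\item Each $f_i$ is twice continuously differentiable.
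\item There are $\hat\lambda,\hat\Lambda>0$ with $\hat\lambda I\preceq\nabla^2F^O(w)\preceq\hat\Lambda I$ for every $w$ and every overlap $O$ that can occur. Moreover, $1/\hat\Lambda\le\tau_0\le1/\hat\lambda$.
\item There are $\gamma\ge0$ and $\eta\ge1$ with $\E\|\nabla F^{S_k}(w)\|^2\le\gamma^2+\eta\|\nabla F(w)\|^2$ for every $k$ and every fixed $w$.
\item $\E\,\xi^{S_k}(w)=\E\,\xi^{O_k}(w)=0$ for every $k$ and every fixed $w$.
\item There is an integer $\ell\ge1$ such that $(O_{k-1},S_k)$ is independent of $\cF_{k-\ell-1}$ for every $k$.
\end{enumerate}}

Assumption A.5 replaces the independence required in \cite{BT}. It holds with $\ell=1$ for (F), (I) and (S), and with $\ell=K$ for (R). Assumption A.4 asks that the overlaps be unbiased as well as the batches, which is automatic in these strategies. Where indicated, we use the stronger form of A.2 that holds, e.g., in regularized logistic regression:
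\[
\text{A.2$'$:}\qquad\hat\lambda I\preceq\nabla^2f_i(w)\preceq\hat\Lambda I\quad\text{for all $i$ and $w$.}
\]

By A.2 and A.4, $\lambda I\preceq\nabla^2F\preceq\Lambda I$ for some $\hat\lambda\le\lambda\le\Lambda\le\hat\Lambda$. Let $w^\star$ be the minimizer, $\Delta(w)=F(w)-F(w^\star)$ and $\hat\kappa=\hat\Lambda/\hat\lambda$. We use the standard inequalities
\begin{equation}\label{eq:std}
\lambda\|w-w^\star\|^2\le2\Delta(w),\qquad2\lambda\Delta(w)\le\|\nabla F(w)\|^2\le2\Lambda\Delta(w).
\end{equation}
By A.3 and A.4, $\E\|\xi^{S_k}(w)\|^2\le\gamma^2+(\eta-1)\|\nabla F(w)\|^2$.

Call a pair $(s,y)$ \emph{admissible} if $s\ne0$ and $y=Gs$ for a symmetric $G$ with $\hat\lambda I\preceq G\preceq\hat\Lambda I$. All stored pairs are admissible, and admissible pairs satisfy $s^Ty\ge\hat\lambda\|s\|^2$ and $\|y\|^2\le\hat\Lambda s^Ty$. Let $\nu$ be the smallest constant such that
\begin{equation}\label{eq:nu}
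\E\|\xi^{O_k}(w)-\xi^{O_k}(w')\|^2\le\nu^2\|w-w'\|^2\qquad\text{for all }k,w,w'.
\end{equation}
For fixed $w,w'$, the pair formed on $O_k$ has $\E\|y\|^2\le\hat\Lambda s^T\E y\le\hat\Lambda\Lambda\|s\|^2$, so $\nu^2\le\hat\Lambda\Lambda$. Under A.2$'$ the same computation applies to a single component. Hence $\nu^2\le\hat\Lambda\Lambda/q$ if the overlap is a uniform sample of at least $q$ points or nodes.

We begin with two properties of the L-BFGS matrices. The first is known; see \cite[Lemma~3.1]{BT} and \cite[Lemma~4]{ZHT18}.

\begin{lemma}\label{lem:H}
There exist $0<\mu_1\le\mu_2$ such that $\mu_1I\preceq H\preceq\mu_2I$ for every matrix $H$ built from at most $m$ admissible pairs. Any such constants satisfy $\mu_1\le1/\hat\Lambda$ and $\mu_2\ge1/\hat\lambda$. If $H'$ is obtained from $H$ by replacing the newest pair $(s,y)$ with an admissible pair $(s,y')$, then
\begin{equation}\label{eq:lip}
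\|H-H'\|\le\frac{5\mu_2}{\hat\lambda}\,\frac{\|y-y'\|}{\|s\|}.
\end{equation}
\end{lemma}

\begin{proof}
We have $1/\hat\Lambda\le\tau\le1/\hat\lambda$. An update increases $H^{-1}$ by at most $\rho yy^T\preceq\hat\Lambda I$. Since $\|V\|^2\le\rho^2\|s\|^2\|y\|^2\le\hat\kappa$, the updated matrix has norm at most $\hat\kappa\|H\|+1/\hat\lambda$. Thus $\mu_1=1/((m+1)\hat\Lambda)$ and $\mu_2=(m+1)\hat\kappa^m/\hat\lambda$ are valid. A single pair $(s,cs)$ gives $H=I/c$, which proves the second claim.

The vectors $y$ for which $(s,y)$ is admissible form a convex set, so for \eqref{eq:lip} it suffices to bound the derivative of $H$ in a direction $\dot y$. Write $H=C+\rho ss^T$ with $C=V^T(\tau M+N)V$, where $M,N\succeq0$ depend only on the older pairs. Since $\dot V=-\rho V\dot ys^T$,
\[
\dot H=\dot\tau V^TMV+\dot\rho ss^T-\rho\,(C\dot ys^T+s\dot y^TC).
\]
With $t=\|\dot y\|/(\hat\lambda\|s\|)$ we have $|\dot\rho|\le t\rho$ and $|\dot\tau|\le3t\tau$. The sum of the first two terms therefore lies between $-3tH$ and $3tH$. The last term has norm at most $2t\mu_2$, because $0\preceq C\preceq H$.
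\end{proof}

From now on $\mu_1,\mu_2$ are any constants as in Lemma~\ref{lem:H}. In particular, $\chi\ge\hat\kappa\ge\kappa$.

\subsection{The Recursive Method}

Let $e_k=v_k-\nabla F(w_k)$. The analysis rests on the fact that $v_k$ is the exact gradient at $w_k$ of the tilted function $w\mapsto F(w)+e_k^Tw$. Hence $-H_kv_k$ is a descent direction for this function, however $H_k$ depends on the samples. We measure progress on the tilted function, so that the noise is never multiplied by $H_k$.

Throughout this subsection, $L=\ell+1$ and
\begin{equation}\label{eq:step}
0<\alpha\le\frac1{8L\,[\mu_2(\Lambda+3\nu^2/\lambda)+\mu_1(\eta-1)\Lambda]},\qquad\beta=\frac{\alpha\mu_1\lambda}8,\qquad T=\Big\lceil\frac1\beta\Big\rceil.
\end{equation}
The weights $\beta_k\in(0,\beta]$ are deterministic. With $\theta_1=\alpha\mu_2\Lambda L$ and $\theta_2=\alpha\mu_2\nu^2L/\lambda$, condition \eqref{eq:step} gives
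\begin{equation}\label{eq:small}
\theta_1+3\theta_2\le\tfrac18,\qquad L\beta\le\tfrac1{64},\qquad L\beta(\eta-1)\kappa\le\tfrac1{64}.
\end{equation}
Define
\[
h_k=-\alpha H_kv_k=s_{k+L},\qquad D_k=-\E[v_k^Th_k],\qquad G_k=\E\|\nabla F(w_k)\|^2,
\]
with $h_k=0$ and $D_k=0$ for $k<0$. By Lemma~\ref{lem:H},
\begin{equation}\label{eq:D}
\E\|h_k\|^2\le\alpha\mu_2D_k,\qquad\alpha\mu_1\E\|v_k\|^2\le D_k\qquad(k\ge0).
\end{equation}
Let $\gamma_k$ be any numbers such that $\E\|g_k-\nabla F(w_k)\|^2\le\gamma_k^2+(\eta-1)G_k$. The points $w_k$ and $w_{k-1}$ are $\cF_{k-L}$-measurable, and so independent of $(O_{k-1},S_k)$. Thus $\gamma_k=\gamma$ is a valid choice; another is needed only in Corollary~\ref{cor:exact}.

The next lemma controls the error of the gradient estimate.

\begin{lemma}\label{lem:e}
Suppose that Assumptions A.1--A.5 hold. For $k\ge0$, let $\zeta_k=e_k-(1-\beta_k)e_{k-1}$ and $n_k=\E\|\zeta_k\|^2$. Then $\E[\zeta_k\mid\cF_{k-L}]=0$ and
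\begin{equation}\label{eq:n}
n_k\le2\beta_k^2\big(\gamma_k^2+(\eta-1)G_k\big)+2\nu^2\alpha\mu_2D_{k-L}.
\end{equation}
Moreover, $\E\|e_k\|^2\le u_k$ for all $k\ge-1$, where
\begin{equation}\label{eq:u}
u_{-1}=L\beta\big(\gamma^2+(\eta-1)\|\nabla F(w_0)\|^2\big),\qquad u_k=(1-\beta_k)^2u_{k-1}+Ln_k.
\end{equation}
\end{lemma}

\begin{proof}
Line~\ref{line:v} of Algorithm~\ref{alg:new} gives
\[
\zeta_k=\beta_k\big(g_k-\nabla F(w_k)\big)+(1-\beta_k)\big(\xi^{O_{k-1}}(w_k)-\xi^{O_{k-1}}(w_{k-1})\big).
\]
Both terms have mean zero given $\cF_{k-L}$, by A.4 and A.5. The bound \eqref{eq:n} follows from \eqref{eq:nu}, \eqref{eq:D} and $s_k=h_{k-L}$.

For $-T\le j<0$, set $\zeta_j=\xi^{S_j}(w_0)/T$, which also has mean zero given $\cF_{j-L}$. Then $e_k=\sum_{j=-T}^kc_{jk}\zeta_j$, where $c_{jk}=\prod_{i=\max\{j+1,0\}}^k(1-\beta_i)$. Each $\zeta_j$ is $\cF_j$-measurable, so terms whose indices differ by at least $L$ are orthogonal. Splitting the sum into the $L$ residue classes modulo $L$ and applying the Cauchy--Schwarz inequality yields
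\[
\E\|e_k\|^2\le L\sum_{j=-T}^kc_{jk}^2\,\E\|\zeta_j\|^2.
\]
The right-hand side obeys the recursion in \eqref{eq:u}. For $k=-1$ it is at most $u_{-1}$, since $1/T\le\beta$.
\end{proof}

We now establish the descent inequality. Let $z_k=w_{k+\ell}$, so that $z_0=w_0$ and $z_{k+1}=z_k+h_k$, and define
\[
\Phi_k=\Delta(z_k)+e_{k-1}^T(z_k-w^\star),\qquad\Psi_k=\E\Phi_k+\frac{4u_{k-1}}\lambda,\qquad W_k=\prod_{j=0}^{k-1}\frac1{1-\beta_j}.
\]

\begin{lemma}\label{lem:descent}
Suppose that Assumptions A.1--A.5 and \eqref{eq:step} hold. Then, for all $k\ge0$,
\begin{equation}\label{eq:key}
\frac{W_k}2\,\E\Delta(z_k)+\frac1{16}\sum_{j=0}^{k-1}W_{j+1}D_j\le\Delta(w_0)+\frac{4u_{-1}}\lambda+\frac{10L}\lambda\sum_{j=0}^{k-1}W_{j+1}\beta_j^2\gamma_j^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $r_k=z_k-w_k=\sum_{j=1}^\ell h_{k-j}$. Then $\|\nabla F(z_k)+e_k-v_k\|\le\Lambda\|r_k\|$. By the smoothness of $F$ and the definition of $\zeta_k$,
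\begin{align*}
\Phi_{k+1}&\le\Delta(z_k)+e_k^T(z_k-w^\star)+(\nabla F(z_k)+e_k)^Th_k+\tfrac\Lambda2\|h_k\|^2\\
&\le(1-\beta_k)\Phi_k+\beta_k\Delta(z_k)+\zeta_k^T(z_k-w^\star)+v_k^Th_k+\tfrac\Lambda{2L}\|r_k\|^2+\Lambda L\|h_k\|^2.
\end{align*}
Smoothness and \eqref{eq:std} give $\Delta(z_k)\le\|\nabla F(w_k)\|^2/\lambda+\Lambda\|r_k\|^2$. Since $w_k$ is $\cF_{k-L}$-measurable,
\[
\E[\zeta_k^T(z_k-w^\star)]=\E[\zeta_k^Tr_k]\le\frac{Ln_k}{2\lambda}+\frac\lambda{2L}\E\|r_k\|^2.
\]
As $\beta_k\le1/L$, the total coefficient of $\E\|r_k\|^2$ is at most $2\Lambda/L$. By \eqref{eq:D}, $\E\|r_k\|^2\le L^2\alpha\mu_2\bar D_k$, where $\bar D_k=\frac1L\sum_{j=1}^LD_{k-j}$. Therefore
\[
\E\Phi_{k+1}\le(1-\beta_k)\E\Phi_k-(1-\theta_1)D_k+2\theta_1\bar D_k+\frac{\beta_kG_k}\lambda+\frac{Ln_k}{2\lambda}.
\]
Multiplying the recursion \eqref{eq:u} by $1+\beta_k\le\frac98$ shows that $u_k\le(1-\beta_k)u_{k-1}+\frac98Ln_k-\beta_ku_k$. Hence
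\[
\Psi_{k+1}\le(1-\beta_k)\Psi_k-(1-\theta_1)D_k+2\theta_1\bar D_k+\frac{\beta_k}\lambda(G_k-4u_k)+\frac{5Ln_k}\lambda.
\]
By \eqref{eq:n} and \eqref{eq:small},
\[
\frac{5Ln_k}\lambda\le\frac{10L\beta_k^2\gamma_k^2}\lambda+\frac{\beta_kG_k}\lambda+10\theta_2D_{k-L}.
\]
Also $G_k\le2\E\|v_k\|^2+2u_k$, so \eqref{eq:D} gives $\frac{\beta_k}\lambda(2G_k-4u_k)\le\frac{4\beta}{\alpha\mu_1\lambda}D_k=\frac12D_k$. We arrive at
\[
\Psi_{k+1}\le(1-\beta_k)\Psi_k-(\tfrac12-\theta_1)D_k+2\theta_1\bar D_k+10\theta_2D_{k-L}+\frac{10L\beta_k^2\gamma_k^2}\lambda.
\]

Multiply this inequality by $W_{k+1}$ and sum. Over $L$ consecutive indices, $W_k$ grows by a factor of at most $(1-L\beta)^{-1}\le64/63$. The total coefficient of $W_{j+1}D_j$ is thus at most
\[
-\tfrac12+\tfrac{64}{63}(3\theta_1+10\theta_2)\le-\tfrac12+\tfrac{64}{63}\cdot\tfrac{10}{24}<-\tfrac1{16}.
\]
Since $\E e_{-1}=0$, we have $\Psi_0=\Delta(w_0)+4u_{-1}/\lambda$. Finally, \eqref{eq:std} gives $|e_{k-1}^T(z_k-w^\star)|\le\|e_{k-1}\|^2/\lambda+\frac12\Delta(z_k)$, and so $\Psi_k\ge\frac12\E\Delta(z_k)$.
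\end{proof}

Our main result follows by choosing the weights.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A.1--A.5 hold, and let $\{w_k\}$ be generated by Algorithm~\ref{alg:new} with the parameters \eqref{eq:step}.
\begin{enumerate}
\item[(i)] If $\beta_k=\beta$ for all $k$, then for all $k\ge0$,
\[
\E\Delta(w_{k+\ell})\le3(1-\beta)^k\Delta(w_0)+20(\ell+1)\frac{\beta\gamma^2}\lambda\ \xrightarrow{k\to\infty}\ \frac52(\ell+1)\,\alpha\mu_1\gamma^2.
\]
\item[(ii)] Let $k_0\ge0$. If $\beta_k=\beta$ for $k\le k_0$ and $\beta_k=2/(k-k_0+2/\beta)$ afterwards, then for all $k\ge k_0$,
\[
\E\Delta(w_{k+\ell})\le3(1-\beta)^{k_0}\Big(\frac{\beta_k}\beta\Big)^2\Delta(w_0)+\frac{80(\ell+1)\gamma^2}{\lambda\,(k-k_0+2/\beta)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:std}, \eqref{eq:small} and \eqref{eq:u}, $4u_{-1}/\lambda\le4L\beta\gamma^2/\lambda+\frac18\Delta(w_0)$. Inequality \eqref{eq:key} with $\gamma_j=\gamma$ then yields
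\[
\E\Delta(z_k)\le\frac{3\Delta(w_0)}{W_k}+\frac{20L\gamma^2}\lambda\,t_k,\qquad\text{where}\quad t_0=\beta,\quad t_{k+1}=(1-\beta_k)t_k+\beta_k^2.
\]
In case (i), $t_k=\beta$ for all $k$. In case (ii), let $N_k=2/\beta_k$, so that $N_{k+1}=N_k+1$ for $k\ge k_0$. We have $t_{k_0}=\beta\le4/N_{k_0}$, and $t_k\le4/N_k$ implies $t_{k+1}\le4(N_k-1)/N_k^2\le4/N_{k+1}$. Moreover, $1-\beta_k\le(N_k/N_{k+1})^2$ for $k\ge k_0$, and hence $1/W_k\le(1-\beta)^{k_0}(\beta_k/\beta)^2$.
\end{proof}

At equal rates, part (i) replaces the factor $\frac12\chi^2\kappa$ in the neighborhood of \eqref{eq:old} by $20(\ell+1)$. Since $\nu^2/\lambda\le\hat\kappa\Lambda\le\chi\Lambda$, the largest step length in \eqref{eq:step} is always at least $1/(32L)$ times the one in \eqref{eq:old}. When $\nu^2\le\lambda\Lambda$, as is the case for $q\ge\hat\kappa$ under A.2$'$, the ratio of the two is of order $\chi\min\{\chi,\eta\}/L$. With the largest step length, part (ii) reaches accuracy $\epsilon\le\Delta(w_0)/2$ after
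\[
\mathcal O\Big(\ell\Big[\chi\Big(\kappa+\frac{\nu^2}{\lambda^2}\Big)+\eta\kappa\Big]\log\frac{\Delta(w_0)}\epsilon+\frac{\ell\gamma^2}{\lambda\epsilon}\Big)
\]
batches, the warm-up included. This gives \eqref{eq:newcomp}. The proof uses only that $H_k$ is $\cF_k$-measurable with spectrum in $[\mu_1,\mu_2]$, and it applies unchanged when $F$ is an expected risk.

For the expected risk and $\ell=1$, both noise terms are optimal up to absolute constants, by the classical two-point argument (cf.\ \cite{NY83}). Let $w_0=0$ and $F^S(w)=\frac\lambda2w^2-x^Sw$, where the batch means $x^S$ are independent $\mathcal N(\pm\varepsilon,\gamma^2)$ variables and $\varepsilon^2=\gamma^2/(4k)$. By Pinsker's inequality, the two laws of $k$ batches are within total variation distance $\frac12$. On one of the two problems, any method therefore misses the sign of $w^\star$ with probability at least $\frac14$, and has expected error at least $\frac14\Delta(w_0)=\gamma^2/(32\lambda k)$. Taking $k$ to be a large multiple of $1/\beta$ shows that rate $\beta$ forces a neighborhood of order $\beta\gamma^2/\lambda$.

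Under (F), the same $B$ functions are seen repeatedly, and this lower bound can be avoided. Let $F_i$ be the average loss on node $i$, and let $\psi_i$ be the last gradient that this node delivered before iteration $k$. We wait until every node has answered once at $w_0$, so that initially $\psi_i=\nabla F_i(w_0)$. We then replace the warm-up and the vector $g_k$ in line~\ref{line:v} by
\begin{equation}\label{eq:saga}
v_{-1}=\nabla F(w_0),\qquad g_k=\frac1{|\cJ_k|}\sum_{i\in\cJ_k}\big(\nabla F_i(w_k)-\psi_i\big)+\frac1B\sum_{i=1}^B\psi_i.
\end{equation}
This is the SAGA estimate \cite{SAGA}, which was combined with a recursive gradient for first-order methods in \cite{ZeroSARAH}.

\begin{corollary}\label{cor:exact}
Suppose that A.1, A.2 and A.2$'$ hold, and that the samples follow (F). Run Algorithm~\ref{alg:new} with \eqref{eq:saga}, $\ell=1$ and $\beta_k=\beta$, where \eqref{eq:step} holds with $\eta=1$. Then $\E\Delta(w_{k+1})\le2(1-\beta)^k\Delta(w_0)$ for all $k\ge0$.
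\end{corollary}

\begin{proof}
Given $\cF_{k-1}$, the vector $g_k$ is unbiased, with variance at most $\frac1B\sum_i\|\nabla F_i(w_k)-\psi_i\|^2$. Moreover,
\[
\|\nabla F_i(w_k)-\psi_i\|\le\hat\Lambda\sum_{j\ge0}\|s_{k-j}\|\,\mathbf 1\{i\notin\cJ_{k-1}\cup\dots\cup\cJ_{k-j}\}.
\]
The $j$-th event has probability $p^j\le3^{-j}$ and is independent of $s_{k-j}$. By the Minkowski and Cauchy--Schwarz inequalities, the proofs of Lemmas~\ref{lem:e} and~\ref{lem:descent} apply with $\eta=1$, $u_{-1}=0$ and
\[
\gamma_k^2=3\hat\Lambda^2\alpha\mu_2\sum_{j\ge0}3^{-j/2}D_{k-j-2}.
\]
Since $\beta\le1/128$, we have $\sum_{j\ge0}3^{-j/2}(1-\beta)^{-j-2}\le3$. The last term of \eqref{eq:key} is therefore at most $(180\beta^2\hat\Lambda^2\alpha\mu_2/\lambda)\sum_{j<k}W_{j+1}D_j$. By Lemma~\ref{lem:H} and \eqref{eq:step}, $\mu_1\hat\Lambda\le1$ and $\alpha\le\alpha\mu_2\lambda\le1/16$. The factor in parentheses is thus at most $3\cdot16^{-3}$, and the term is absorbed by the left-hand side of \eqref{eq:key}.
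\end{proof}

\subsection{The Original Method}

We now turn to iteration \eqref{eq:orig}, with $\ell=1$ for (F), (I), (S) and $\ell=K$ for (R). As in perturbed iterate analyses \cite{Mania17}, we evaluate the noise at an earlier point, $\tilde w_k=w_{k-\ell}$, which is $\cF_{k-\ell-1}$-measurable. Write $\rms X=(\E\|X\|^2)^{1/2}$ and
\[
\xi_k=\xi^{S_k}(\tilde w_k),\qquad\sigma_k^2=\gamma^2+(\eta-1)\E\|\nabla F(\tilde w_k)\|^2,
\]
so that $\rms{\xi_k}\le\sigma_k$.

Let $\cG_k=\cF_{k-1}$ for (F), and let $\cG_k$ be generated by $\cF_{k-1}$ and $O_{k-1}$ for (S). For (I) and (R), let $\cG_k$ be generated by the blocks $R_j$, $j\le k-2$, and by the \emph{unordered} content of $R_{k-1}$. In all cases $\cG_k$ determines $w_0,\dots,w_k$ and the pairs before $(s_k,y_k)$. The following lemma bounds the bias of the search direction.

\begin{lemma}\label{lem:bias}
Under Assumptions A.1--A.4 and A.2$'$, $\rms{\E[H_k\xi_k\mid\cG_k]}\le\mu_2\omega_k\sigma_k$, where
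\[
\omega_k=\begin{cases}
0&\text{for (S)},\\
8\hat\kappa\sqrt{p/B}&\text{for (F)},\\
2o+4\hat\kappa/\sqrt b&\text{for (I)},\\
2o+4\hat\kappa/\sqrt b+\sqrt{2/j_k}&\text{for (R)}.
\end{cases}
\]
Here $j_k\in\{1,\dots,K\}$ is the number of blocks from $R_k$ to the end of its epoch.
\end{lemma}

\begin{proof}
For (S), $H_k$ is $\cG_k$-measurable and $\E[\xi_k\mid\cG_k]=0$. For the other cases, suppose that $y_k$ has conditional variance at most $\delta^2\hat\Lambda^2\|s_k\|^2/4$ given $\cG_k$. If $s_k\ne0$, the pair $(s_k,\E[y_k\mid\cG_k])$ is admissible. Comparing $H_k$ with the $\cG_k$-measurable matrix built from this pair, we obtain from \eqref{eq:lip} and the Cauchy--Schwarz inequality that
\begin{equation}\label{eq:cov}
\rms{\E[H_kX\mid\cG_k]}\le\mu_2\rms{\E[X\mid\cG_k]}+\tfrac52\mu_2\hat\kappa\delta\rms X
\end{equation}
for every random vector $X$. (On the event $s_k=0$, $H_k$ is itself determined by $\cG_k$.) By A.2$'$, the gradient difference of each component lies within $\frac12\hat\Lambda\|s_k\|$ of $\frac12(\hat\lambda+\hat\Lambda)s_k$. Thus $\delta^2$ can be taken to be the factor by which averaging over the overlap reduces the variance.

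For (F), let $N=(1-p)B$. Given $\cG_k$ and $t=|\cJ_{k-1}\cap\cJ_k|$, the overlap is a uniform sample of $t$ of the $N$ nodes in $\cJ_{k-1}$. Since $N-t\le pB$, $t\ge B/3$ and $N-1\ge B/3$, the variance factor is $\frac{N-t}{t(N-1)}\le9p/B$. The conditional mean does not depend on $t$. Now apply \eqref{eq:cov} to $X=\xi_k$, for which $\E[X\mid\cG_k]=0$.

For (I) and (R), the variance of the mean of a uniform sample of size $t$ is proportional to $1/t$ and to $1/t-1/n$, respectively. We compare with $t=b$, using $n\ge2b$ for (R). It follows that every such sample $A$ that is independent of $\tilde w_k$ satisfies
\begin{equation}\label{eq:size}
\rms{\xi^A(\tilde w_k)}^2\le2b\sigma_k^2/|A|.
\end{equation}
Write $\xi_k=X+X'$, with $X=o\,\xi^{O_{k-1}}(\tilde w_k)$ and $X'=(1-o)\xi^{R_k}(\tilde w_k)$. Given $\cG_k$, the overlap is a uniform sample of $q$ entries of $R_{k-1}$. So we may take $\delta^2=1/q$, and $\E[X\mid\cG_k]=o\,\xi^{R_{k-1}}(\tilde w_k)$. By \eqref{eq:size}, $\rms{\E[X\mid\cG_k]}\le2o\sigma_k$ and $\rms X\le\sqrt{2o}\,\sigma_k$. Hence \eqref{eq:cov} bounds the contribution of $X$ by $\mu_2(2o+4\hat\kappa/\sqrt b)\sigma_k$.

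Given $\cG_k$, the vector $X'$ is independent of $H_k$. Its conditional mean is zero for (I). For (R) it is $(1-o)\xi^A(\tilde w_k)$, where $A$ is the union of the $j_k$ remaining blocks. Since $|A|=j_k(1-o)b$, inequality \eqref{eq:size} gives the last term of $\omega_k$.
\end{proof}

The sequence $\omega_k$ has period $\ell$. Let $\bar\omega^2$ be the mean of $\omega_k^2$ over one period.

\begin{theorem}\label{thm:upper}
Suppose that A.1--A.4 and A.2$'$ hold, that the samples follow (F), (I), (R) or (S), and that $16\chi^2(\eta-1)\omega_k^2\le1$ for all $k$. Let $\{w_k\}$ be generated by \eqref{eq:orig} with
\[
0<\alpha_k=\alpha\le\frac{\mu_1}{\mu_2^2\hat\Lambda\,(48\eta+4\ell^2)}.
\]
Then, for all $k\ge0$,
\[
\E\Delta(w_k)\le\Big(1-\frac{\alpha\mu_1\lambda}2\Big)^k\Delta(w_0)+\frac{6\alpha\mu_2^2\hat\Lambda\gamma^2}{\mu_1\lambda}+\frac{3\chi^2\bar\omega^2\gamma^2}\lambda.
\]
\end{theorem}

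\begin{proof}
Let $\vartheta=\alpha\mu_2^2\hat\Lambda/\mu_1$, $\phi_k=\E\Delta(w_k)$, $G_k=\E\|\nabla F(w_k)\|^2$ and $M_k=\E\|s_{k+1}\|^2$. Set
\[
Q_k=\hat\Lambda^2\,\E\|w_k-\tilde w_k\|^2\le\hat\Lambda^2\ell\sum_{j=1}^\ell M_{k-j}.
\]
By A.2$'$, each map $\xi^S$ is $\hat\Lambda$-Lipschitz, so $\E\|g_k-\nabla F(w_k)-\xi_k\|^2\le Q_k$. Also $\sigma_k^2\le\gamma^2+2(\eta-1)(G_k+Q_k)$. Lemma~\ref{lem:bias}, Young's inequality and the hypothesis on $\omega_k$ give
\begin{align*}
\E[\nabla F(w_k)^TH_kg_k]&\ge\mu_1G_k-\mu_2\sqrt{G_k}\,\big(\omega_k\sigma_k+\sqrt{Q_k}\big)\\
&\ge\mu_1\big(\tfrac12G_k-\chi^2\omega_k^2\sigma_k^2-\chi^2Q_k\big)
\ge\mu_1\big(\tfrac38G_k-\chi^2\omega_k^2\gamma^2-\tfrac98\chi^2Q_k\big).
\end{align*}
Since $\vartheta\le1/(48\eta)$,
\[
\hat\Lambda M_k\le3\vartheta\alpha\mu_1(G_k+\sigma_k^2+Q_k)\le\alpha\mu_1\big(3\vartheta\gamma^2+\tfrac18(G_k+Q_k)\big).
\]
By smoothness, $\phi_{k+1}\le\phi_k-\alpha\E[\nabla F(w_k)^TH_kg_k]+\hat\Lambda M_k-\frac12\hat\Lambda M_k$. Insert the two bounds above and use $G_k\ge2\lambda\phi_k$. With $\varrho=\alpha\mu_1\lambda/2$, the result is
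\[
\phi_{k+1}\le(1-\varrho)\phi_k+\frac{2\varrho\gamma^2}\lambda(3\vartheta+\chi^2\omega_k^2)+\hat\Lambda\Big(\frac54\vartheta\ell\sum_{j=1}^\ell M_{k-j}-\frac12M_k\Big).
\]
We unroll this recursion. Since $\ell\varrho\le\ell\vartheta/2\le1/8$, the geometric weights of indices at most $\ell$ apart differ by a factor of at most $8/7$. The terms $M_j$ then have a nonpositive sum, because $\frac87\cdot\frac54\vartheta\ell^2<\frac12$. Grouping the indices into periods, we also get $\varrho\sum_{i\ge0}(1-\varrho)^i\omega_{k-1-i}^2\le\frac87\bar\omega^2$. The claim follows.
\end{proof}

For (S), the theorem has the form of \eqref{eq:old}. For (F), (I) and (R), it has an additional term, with $\bar\omega^2$ of order
\[
\frac{\hat\kappa^2p}B,\qquad o^2+\frac{\hat\kappa^2}b,\qquad o^2+\frac{\hat\kappa^2}b+\frac{\log K}K,
\]
respectively. The hypothesis on $\eta$ can always be met by large batches. Indeed, comparing $\xi^S(w)$ with $\xi^S(w^\star)$ shows that A.3 holds with $\gamma^2$ equal to twice the largest variance at $w^\star$, and with $\eta-1$ of order $\hat\kappa^2p/B$ for (F) and $\hat\kappa^2/b$ for (I) and (R).

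We conclude by showing that, for (F) and (I), every term of the neighborhood is attained.

\begin{theorem}\label{thm:lower}
For every memory $m\ge1$ there is $c>0$ with the following property. For all $\alpha\in(0,\frac14]$ and all sampling parameters, with $B$ even, there are a quadratic problem with $d\le2$ and a starting point such that \eqref{eq:orig}, with $\alpha_k=\alpha$ and $\tau_0=1$, satisfies
\[
\limsup_{k\to\infty}\E\Delta(w_k)\ge\begin{cases}c\,(\alpha+p/B)\,\gamma^2&\text{for (F)},\\c\,(\alpha+o^2+1/b)\,\gamma^2&\text{for (I)}.\end{cases}
\]
The problem satisfies Assumptions A with $I\preceq\nabla^2f_i\preceq3I$, $\gamma>0$, and $\eta-1$ at most $p/B$ or $1/b$, respectively. Without the term $\alpha$, the statement holds for every deterministic sequence $\alpha_k\in(0,\frac14]$ with $\sum_k\alpha_k=\infty$.
\end{theorem}

\begin{proof}
It suffices to give one example for each term. The second and third examples use the following consequence of $\sum_k\alpha_k=\infty$:
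\begin{itemize}
\item[$(*)$] If $\E\|w_k\|^2$ is bounded, then no fixed linear functional of $\E[H_kg_k]$ exceeds a positive constant for all large $k$.
\end{itemize}
In the first two examples $d=1$, and $a_i=\pm1$, with each sign on half of the data. For (F), the sign is constant on each node. Let $a^S$ be the average of the $a_i$ over $S$, and $\gamma_0^2=\E(a^{S_k})^2$. Then $\gamma_0^2=1/b$ for (I), and $\gamma_0^2=\frac p{(1-p)(B-1)}\in[p/B,2p/B]$ for (F).

\medskip\noindent\emph{The term $\alpha$.}
Let $f_i(w)=\frac12w^2+a_iw$ and $w_0=0$, so that $\gamma=\gamma_0$ and $\eta=1$. Then $H_k=1$ and $w_{k+1}=(1-\alpha)w_k-\alpha a^{S_k}$. The variables $a^{S_k}$ are nonnegatively correlated, and hence $\liminf_k\E w_k^2\ge\alpha\gamma^2/(2-\alpha)$.

\medskip\noindent\emph{The terms $p/B$ and $1/b$.}
Let $f_i(w)=\frac12(2+a_i)w^2+a_iw$. Then $F(w)=w^2$ and $\xi^S(w)=a^S(w+1)$, so A.3 holds with $\gamma^2=2\gamma_0^2$ and $\eta=1+\gamma_0^2/2$. As long as no step vanishes, $H_k=1/(2+a^O)$ for $k\ge1$, where $O=O_{k-1}$. Along each finite sample history, $g_k$ is then an affine function of $w_0$ with nonzero slope, because $\alpha_jH_j(2+a^{S_j})\le\frac34$. We choose $w_0$ outside the countable set of zeros of these functions, so that no step ever vanishes.

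Since $\frac x{2+x}=\frac x2-\frac{x^2}{2(2+x)}$,
\[
-\E\Big[\frac{a^O}{2+a^O}\ \Big|\ |O|\Big]\ge\frac16\,\E\big[(a^O)^2\bigm||O|\big].
\]
For (I), $\E[a^{S_k}\mid O]=o\,a^O$, and so $-\E[H_ka^{S_k}]\ge o/(6q)=\gamma_0^2/6$. For (F), suppose that $O$ consists of $t$ nodes, and let $N=(1-p)B$. Given $O$, the other $N-t$ nodes of $\cJ_k$ are a uniform sample of the remaining $B-t$. Therefore
\[
\E[a^{S_k}\mid O]=\frac tN\cdot\frac{pB}{B-t}\,a^O.
\]
Both fractions are at least $\frac12$, and $\E[(a^O)^2\mid t]\ge\gamma_0^2$ because $t\le N$. Thus $-\E[H_ka^{S_k}]\ge\gamma_0^2/24$. In both cases $-\E[H_kg_k]\ge\gamma_0^2/24-3\E|w_k|$, and $(*)$ gives $\limsup_k\E w_k^2\ge(\gamma_0^2/72)^2$.

\medskip\noindent\emph{The term $o^2$.}
In this example all components have the same Hessian, and the bias enters through the direction of $s_k$. Let $1/\theta\ge5$ be an integer to be fixed below, and let $n=(b-q)/\theta$. Set
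\[
A=\operatorname{diag}(1,\tfrac32),\qquad u_1=(0,1)^T,\qquad u_2=(1,-1)^T,\qquad\be=u_1+u_2=(1,0)^T,
\]
and $u_i=0$ for $i>2$. We call the indices $1$ and $2$ \emph{rare}. Define
\[
f_i(w)=\tfrac12w^TAw+\big((b-q)u_i-\theta\be\big)^TA^{1/2}w.
\]
Then $F(w)=\frac12w^TAw$. The variance of a batch gradient is at most $\frac92\theta$, so A.3 holds with $\gamma=\eta=1$. With $x_k=A^{1/2}w_k$ and $E_k=A^{1/2}H_kA^{1/2}-I$, the iteration reads
\[
x_{k+1}=x_k-\alpha_k(I+E_k)\tilde g_k,\qquad\tilde g_k=x_k-\theta\be+(1-o)\sum_{i\in S_k}u_i.
\]
In these coordinates, the construction of $E_k$ starts from $\tau A-I$, with $\tau\in[\frac23,1]$. Each update \eqref{eq:bfgs} becomes $E\leftarrow\Pi E\Pi$, where $\Pi$ is the orthogonal projector onto the complement of the step. Consequently $\|E_k\|\le\frac12$, $E_k(x_k-x_{k-1})=0$, and $E_k$ is a continuous function of the lines spanned by the stored steps. In particular, $E_k$ is $\cG_k$-measurable. With $U=\sum_{i\in R_{k-1}}u_i$, which has mean $\theta\be$, we obtain
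\begin{equation}\label{eq:drift}
\E[(I+E_k)\tilde g_k]=\E[(I+E_k)x_k]+o\,\E[E_k(U-\theta\be)].
\end{equation}

To evaluate the last term, take an integer $J>m+1$ and $\delta\in(0,1)$. Call the history \emph{quiet} if the blocks $R_{k-J-1},\dots,R_{k-2}$ contain no rare index, and $\|x_j\|\le\delta\theta$ for $k-J\le j\le k-1$. Suppose that this is so. For $k-J\le j\le k-2$, the step $x_{j+1}-x_j$ is a nonzero multiple of $(I+E_j)(\be-x_j/\theta)$. The distance $d_j$ from $\be$ to the line spanned by this step satisfies
\[
d_j\le\|E_j\be\|+2\delta,\qquad\|E_{j+1}\be\|\le d_j/2,
\]
and hence $d_j\le2^{-(j-k+J)}+4\delta$. For large $J$ and small $\delta$, all $m$ lines stored at iteration $k-1$ are therefore close to the line of $\be$, and $E_{k-1}$ is close to $\operatorname{diag}(0,\frac12)$.

Let $N$ be the number of rare entries of $R_{k-1}$, and $N_2$ the number of entries equal to $2$. If $N=0$, the recursion extends to $j=k-1$, and $E_k\be$ is small. If $N=1$ and the rare entry is $i$, then $\|\tilde g_{k-1}-(1-o)u_i\|\le2\theta$, with $1-o\ge\frac12$. For small $\theta$, the newest step is thus nearly parallel to $\operatorname{diag}(1,\frac32)u_i$. For $i=1$ this vector is parallel to $u_1$, so $E_ku_1$ is small. For $i=2$ it is parallel to $(2,-3)^T$, which gives $\tau=\frac{26}{35}$ and $\tau A-I=\operatorname{diag}(-\frac9{35},\frac4{35})$. Applying the $m$ projectors, we find that $E_ku_2$ is close to
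\[
\bar u=\frac{c_m}{13}\,(3,2)^T\ne0,\qquad\text{where }c_1=-\tfrac17\text{ and }c_m=\tfrac{16}{455}\text{ for }m\ge2.
\]

Let $Y=E_k(U-\theta\be)-N_2\bar u$ and $\varepsilon=\|\bar u\|/18$. By the preceding discussion, there are $J$, $\delta$ and $\theta_0$, depending only on $m$, such that for $\theta\le\theta_0$ and a quiet history,
\[
\|Y\|\le\varepsilon\theta\quad\text{if }N=0,\qquad\|Y\|\le\varepsilon+\theta\quad\text{if }N=1.
\]
In every case $\|Y\|\le N+\theta$. We have $\E N=2\theta$, $\E N_2=\theta$ and $\E[N(N-1)]\le4\theta^2$. The $J$ earlier blocks contain a rare index with probability at most $2J\theta$, independently of $N$. If $\E\|x_j\|^2\le c_0^2$ for all large $j$, then Markov's inequality gives, for all large $k$,
\[
\E\|Y\|\le3\varepsilon\theta+(6J+10)\theta^2+\frac{2Jc_0^2}{\delta^2\theta^2}.
\]
Fix $\theta$, and then $0<c_0\le\theta\|\bar u\|/4$, so that the right-hand side is at most $\theta\|\bar u\|/2$. These choices depend only on $m$.

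Suppose that $\limsup_k\E\|x_k\|^2<c_0^2o^2$. Then, for all large $k$, the component of \eqref{eq:drift} in the direction of $\bar u$ is at least
\[
\tfrac12o\theta\|\bar u\|-\tfrac32c_0o\ge\tfrac18o\theta\|\bar u\|>0,
\]
which contradicts $(*)$. Hence $\limsup_k\E\Delta(w_k)\ge\frac12c_0^2o^2$.
\end{proof}

Thus the original method can fail to converge even with the usual diminishing step lengths, while Algorithm~\ref{alg:new} converges on the same samples with a constant step length. The two theorems also bear on the choice of the overlap, a question raised in \cite[Section~5]{BT}. For fixed memory and conditioning, a forced overlap leaves the order of the worst-case neighborhood under (I) at its minimum exactly when $o=\mathcal O(\sqrt\alpha+1/\sqrt b)$.

\section{Final Remarks}\label{sec:final}

The overlap that stabilizes the curvature pairs of multi-batch L-BFGS also biases its search direction. We determined the order of the resulting error, and showed that the same overlap supplies a remedy. Once the gradient difference is reused in a recursive estimate, the samples may be dependent, and the noise term is of optimal order regardless of the conditioning of the L-BFGS matrices.

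Several questions remain. As in \cite{BT}, the parameters and the transient term depend on $\mu_1$ and $\mu_2$, so our bounds do not show that L-BFGS is faster than first-order methods in the worst case. The lower bounds for the original method do not address its dependence on $\chi$ and $\hat\kappa$, the reshuffling term $\log K/K$, or the hypothesis on $\eta$ in Theorem~\ref{thm:upper}. Under reshuffling, Algorithm~\ref{alg:new} uses a delay of a whole epoch, and we do not know whether a shorter one suffices. Finally, our results are theoretical, and the practical performance of the new method has not been tested.

\end{document}
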